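# WARM-START MIXING TIMES OF THE TWO HALF-QUADRATIC GIBBS SAMPLERS FOR CONVEX POTENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each form of half-quadratic regularization yields a Gibbs sampler for the posterior law of a linear inverse problem. For convex potentials with the required Gaussian mixture representation, and fixed hyperparameters, we determine the warm-start mixing time of both samplers on every instance, up to logarithmic factors. It is set by the slowest linear statistic. For the multiplicative form, which covers anisotropic total variation and the Bayesian lasso, it is at most $1+\|y\|^2$ times a polylogarithmic factor, where $y$ is the noise-normalized data. This holds for all observation and regularization operators. Whenever both samplers exist, the multiplicative one has at least as large a spectral gap. With first-order differences, a potential of bounded slope and a well-conditioned observation operator, its relaxation time is at most logarithmic in the image size, uniformly in the data and in the sharpness of the potential.

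## 1. INTRODUCTION

An image $x\in\mathbb R^p$ is to be inferred from data $y\in\mathbb R^q$ through the cost function
$$J(x)=\|Ax-y\|^2+\sum_{i=1}^r\phi(t_i),\qquad t_i=g_i^Tx. \tag{1}$$
The nonzero vectors $g_i^T$ are the rows of a matrix $G$, and $\ker A\cap\ker G=\{0\}$. The noise level and the regularization parameter are fixed and absorbed into $A$, $y$ and $\phi$. Throughout, $\phi$ is even, convex and nonconstant, with $\phi(0)=0$. The posterior $\pi\propto e^{-J}$ is then log-concave, and $\Sigma$ denotes its covariance.

Half-quadratic (HQ) regularization adds auxiliary variables $s_i$ that make the problem quadratic in $x$. Its multiplicative form [1] and its additive form [2] correspond [3] to the representations
$$e^{-\phi(t)}=\int_{(0,\infty)}e^{-st^2}\rho(ds), \tag{2}$$
$$e^{-\phi(t)}=\int_{\mathbb R}e^{-\kappa(t-s)^2}\nu(ds), \tag{3}$$
with positive measures $\rho,\nu$ and a stiffness $\kappa>0$. Alternating the conditional means of $s$ and $x$ gives HQ minimization. Alternating conditional draws gives a Gibbs sampler for $\pi$, and hence posterior means and error bars.

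Representation (2) holds for $\beta|t|^a$ with $1\le a\le2$, for $\beta(\sqrt{\alpha+t^2}-\sqrt\alpha)$ and for $\beta\log\cosh t$. Both representations hold for the smooth analogue of Huber's function defined by
$$e^{-\phi}\propto e^{-\beta|\cdot|}*e^{-\kappa(\cdot)^2}. \tag{4}$$
This potential tends to $\beta|t|$ as $\kappa\to\infty$.

Nikolova and Ng [4] asked which form is faster and how its speed depends on $\phi$. For minimization they obtained local rates that favor the multiplicative form; see also [5]. Both forms were first used with stochastic relaxation [1, 2], and we answer these two questions for the samplers.

The additive sampler is a proximal, or split, Gibbs sampler, for which good bounds are available [6, 7]. Much less is known about the multiplicative sampler for sharp potentials. Geometric ergodicity has been proved in several models [8, 9]. For the lasso, the warm-start bounds that we know are polynomial in $p$. The bound of [10], whose sampler also updates the noise variance, has order $p^2(p\log p+q\log q)^2$. The bound of [11], which allows more general likelihoods, is at least quadratic in $p$. In practice, speed is often predicted from the autocorrelation of linear statistics [12, 13]. That prediction is exact for jointly Gaussian models, but in general it only bounds the relaxation time from below.

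Our main result is that this prediction gives the warm-start mixing time up to logarithms, for all $A$, $G$ and $y$. The difficulty is that the multiplicative weights can blow up near each of the $r$ hyperplanes $t_i=0$. We handle this with a dimension-free trace inequality, Lemma 3.

## 2. SOME FACTS ABOUT HQ SAMPLERS

Below, $c$ and $C$ are positive universal constants, and $\lambda(\cdot)$ is the largest eigenvalue. Expectations are at stationarity unless stated otherwise.

### 2.1. Multiplicative form

Under (2), the joint law $\mu$ of $(x,s)$ is proportional to $e^{-\|Ax-y\|^2-\sum_i s_it_i^2}\,dx\prod_i\rho(ds_i)$. Given $s$, the image is Gaussian with mean $\chi(s)$ and covariance $(2H(s))^{-1}$, where
$$H(s)=A^TA+G^T\mathrm{diag}(s)G,\qquad \chi(s)=H(s)^{-1}A^Ty .$$
Given $x$, the $s_i$ are independent, with laws $e^{\phi(t_i)-st_i^2}\rho(ds)$. Differentiating (2) at $t\neq0$ gives
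$$\mathbb E[s|t]=\sigma(t):=\frac{\phi'(t)}{2t},\qquad 4t^2\,\mathrm{Var}(s|t)=2\sigma(t)-\phi''(t). \tag{5}$$
The second quantity is the Fisher information of $s$ about $t$.

On $(0,\infty)$ the function $\sigma$ is nonincreasing, so $u\mapsto\phi(\sqrt u)$ is concave. By convexity of $\phi$, $t\sigma(t)$ is nondecreasing. Hence
$$\min(1,\ell/u)\,\sigma(\ell)\le\sigma(u)\le\max(1,\ell/u)\,\sigma(\ell),\qquad u,\ell>0. \tag{6}$$

We shall use a smoothed model. Given $\varepsilon_i>0$, let $\mu^\varepsilon\propto e^{-\sum_i\varepsilon_i^2s_i}\mu$. Its $x$-marginal $\pi^\varepsilon$ is the posterior with $\phi(t_i)$ replaced by $\phi(u_i)$, where $u_i=(t_i^2+\varepsilon_i^2)^{1/2}$. These potentials are smooth and convex, with bounded second derivatives. The Fisher information of $s_i$ about $t_i$ becomes
$$(t_i/u_i)^2\big(2\sigma(u_i)-\phi''(u_i)\big)\le2\sigma(u_i). \tag{7}$$
Concavity of $\phi(\sqrt\cdot)$ gives $0\le\phi(u_i)-\phi(t_i)\le\phi(\varepsilon_i)$. With $\Delta=\sum_i\phi(\varepsilon_i)$, it follows that
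$$\mu^\varepsilon\le e^\Delta\mu,\qquad \pi\le e^\Delta\pi^\varepsilon. \tag{8}$$

### 2.2. Additive form

Under (3), the joint law is proportional to $e^{-\|Ax-y\|^2-\kappa\|Gx-s\|^2}dx\prod_i\nu(ds_i)$. Given $s$, the image is Gaussian with covariance $(2H_+)^{-1}$, where
$$H_+=A^TA+\kappa G^TG .$$
Given $x$, the $s_i$ are independent. The Fisher information of $s_i$ about $t_i$ is $4\kappa^2\mathrm{Var}(s_i|t_i)=2\kappa-\phi''(t_i)$.

### 2.3. Measures of speed

For either sampler, the transition operator $Ph=\mathbb E[\mathbb E[h|s]\,|x]$ is self-adjoint on $L^2(\pi)$, and $0\preceq P\preceq I$. Its Dirichlet form is [12]
$$\mathcal E(h)=\langle h,(I-P)h\rangle=\mathbb E\,\mathrm{Var}(h|s)=\inf_f\mathbb E\,(h(x)-f(s))^2 . \tag{9}$$
Define
$$\tau=\sup_h\frac{\mathrm{Var}\,h}{\mathcal E(h)},\qquad \Lambda=\sup_{h\ \mathrm{linear}}\frac{\mathrm{Var}\,h}{\mathcal E(h)} .$$
Then $1\le\Lambda\le\tau$. The number $\tau$ is the relaxation time, or inverse spectral gap. The number $1-1/\Lambda$ is the largest lag-one autocorrelation of a linear statistic.

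Let $T(M,\delta)$ be the least number of steps that brings every initial law $\pi_0\le M\pi$ within total variation distance $\delta$ of $\pi$. The *warm-start mixing time* is $T=T(4,1/4)$. The subscripts $\times$ and $+$ indicate the form.

We use four published results.

**(R1)** [14, 16] A real log-concave variable $t$ has density at most $(\mathrm{Var}\,t)^{-1/2}$. It satisfies $\mathbb Et^2\le C(\mathbb E|t|)^2$, and $\mathbb P(|t|>Cu\,\mathbb E|t|)\le e^{-u}$ for $u\ge1$.

**(R2)** [15] A log-concave law on $\mathbb R^p$ with covariance $\Sigma$ satisfies $\mathrm{Var}\,h\le C\log(2p)\,\mathbb E\,\nabla h^T\Sigma\nabla h$.

**(R3)** [16] Let $x$ be log-concave with covariance $I$. Let $z_u$ be $ux$ plus an independent standard Brownian motion, and let $\Sigma_u=\mathrm{Cov}(x|z_u)$. Then
$$\mathbb P\big(\sup_{u\le\theta}\|\Sigma_u\|\ge2\big)\le e^{-c/\theta}\qquad\text{for }0<\theta\le c/\log^2(2p).$$
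Moreover, there is a Brownian motion $w_u$ such that $d\,\mathbb E[f|z_u]=\mathrm{Cov}(f,x|z_u)\cdot dw_u$ for every $f$ of at most linear growth.

**(R4)** [17] For independent random symmetric $p\times p$ matrices $X_i$ and $\theta>0$,
$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iX_i\big)\le a\Big)\le e^{\theta a}\,\mathrm{tr}\exp\Big(\textstyle\sum_i\log\mathbb Ee^{-\theta X_i}\Big).$$

We also note that, for a minimizer $\hat x$, convexity and integration by parts give $\mathbb EJ-J(\hat x)\le\mathbb E\,\nabla J\cdot(x-\hat x)=p$. By Jensen's inequality,
$$\sum_i\phi(\mathbb E|t_i|)\le\mathbb EJ\le\min J+p\le\|y\|^2+p. \tag{10}$$

The next lemma combines the Cramér–Rao inequality with the classical $L^2$ method.

**Lemma 1** *Let $x$ have a log-concave density $e^{-V}$. Given $x$, let $s$ follow a regular exponential family, smoothly parametrized by $x$, with Fisher information matrix $B(x)$.*

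*(a) If $V$ is smooth and*
$$\mathbb E\,\nabla\psi^TB\nabla\psi\le K\,\mathbb E\big(\|\nabla^2\psi\|_F^2+\nabla\psi^T\nabla^2V\nabla\psi\big)\qquad\forall\psi\in C_c^\infty, \tag{11}$$
*then $\tau\le1+K$.*

*(b) If $B(x)\preceq B_0$ for all $x$, then $\tau\le1+C\log(2p)\,\lambda(B_0\Sigma)$.*

*Proof.* Let $f(s)$ be bounded and put $h=\mathbb E[f|x]$. The derivative $v\cdot\nabla h$ is the conditional covariance of $f$ with the score in the direction $v$. Hence
$$(v\cdot\nabla h)^2\le v^TB(x)v\ \mathrm{Var}(f|x). \tag{12}$$

For (a), put $\mathcal L\psi=\operatorname{div}\nabla\psi-\nabla V\cdot\nabla\psi$. By Bochner's identity, the expectation on the right of (11) equals $\mathbb E(\mathcal L\psi)^2$. So (12) gives
$$(\mathbb E\,h\mathcal L\psi)^2=(\mathbb E\,\nabla\psi\cdot\nabla h)^2\le K\,\mathbb E(\mathcal L\psi)^2\ \mathbb E\,\mathrm{Var}(f|x).$$
The functions $\mathcal L\psi$ are dense among the mean-zero functions of $L^2$. Indeed, a function $u$ orthogonal to all of them is a smooth solution of $\mathcal Lu=0$. It satisfies $\mathbb E\,\zeta^2|\nabla u|^2\le4\mathbb E\,u^2|\nabla\zeta|^2$ for every cutoff $\zeta$, and so is constant. Therefore
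$$\mathrm{Var}\,h\le K\,\mathbb E\,\mathrm{Var}(f|x)=K(\mathrm{Var}f-\mathrm{Var}\,h).$$
For (b), this inequality holds with $K=C\log(2p)\lambda(B_0\Sigma)$, by (R2) and (12) with $v=\Sigma\nabla h$.

In both cases, the map $f\mapsto\mathbb E[f|x]$ has squared norm at most $K/(1+K)$ on mean-zero functions. So does its adjoint $h\mapsto\mathbb E[h|s]$, which means that $\tau\le1+K$. ⋄

**Lemma 2** *For either form, $T\ge\Lambda/512$.*

*Proof.* Take $h$ linear, with variance $1$ and $\mathcal E(h)=1/\Lambda$. For the stationary chain,
$$\mathbb E\,(h(x^{(k)})-h(x^{(0)}))^2=2\langle h,(I-P^k)h\rangle\le2k/\Lambda .$$
By (R1), the median of $h$ exceeds its first quartile by at least $1/4$. Start from $\pi$ conditioned on $h$ lying below that quartile; this law is at most $4\pi$. By Markov's inequality, $h(x^{(k)})$ exceeds the median with probability at most $128k/\Lambda$. The distance to $\pi$ is thus at least $1/2-128k/\Lambda$. ⋄

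## 3. MIXING TIME FOR THE MULTIPLICATIVE FORM

Set
$$\bar H=H\big(\sigma(\mathbb E|t_1|),\dots,\sigma(\mathbb E|t_r|)\big),\qquad\bar\Lambda=\lambda(2\bar H\Sigma),\qquad L=\log(2+p+r+\|y\|^2).$$
Thus $\bar H$ is the usual HQ matrix, evaluated at the posterior mean edge heights.

**Theorem 1** *Let the convex potential $\phi$ satisfy (2). For all $A$, $G$, $y$ as in (1),*
$$\Lambda_\times/512\le T_\times\le CL^5\Lambda_\times, \tag{13}$$
$$cL^{-2}\bar\Lambda\le\Lambda_\times\le CL\bar\Lambda, \tag{14}$$
$$\Lambda_\times\le1+2\|y\|^2. \tag{15}$$
*Furthermore, for $M\ge2$ and $0<\delta\le1/2$,*
$$T_\times(M,\delta)\le CL\,(1+\bar\Lambda)\big(L^2+\log(M/\delta)\big)\log(M/\delta). \tag{16}$$

The proof rests on a bound for the spectral gap itself.

**Theorem 2** *Let the convex potential $\phi$ satisfy (2), and let $A^TA$ be invertible. Choose any numbers $0<\ell_i\le\mathbb E|t_i|$ and put $W=\sum_i\sigma(\ell_i)g_ig_i^T$. Then*
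$$\tau_\times\le C\log\Big(2+\sum_i\phi(\ell_i)\Big)\Big(1+\lambda\big((A^TA)^{-1}W\big)\Big).$$

### 3.1. A trace inequality

The following lemma limits how much a function can concentrate on a hyperplane. The geometry enters only through a one-dimensional marginal, so the law may be arbitrarily thin in oblique directions. The proof adapts Cordero-Erausquin's transport argument [18] to a map between parallel slices.

**Lemma 3** *Let $e^{-V}$ be a probability density on $\mathbb R^p$, where $V$ is smooth with a bounded Hessian $\nabla^2V\succeq I$. Let $m$ be the density of $t=g^Tx$, where $g\ne0$. For $F\in C_c^\infty$, let $m_F$ be the density of the image of $F^2e^{-V}dx$ under $t$. If $m(b)\ge e^{-1}\sup m$, then*
$$|b-a|\,m_F(a)\le2\,\mathbb EF^2+2\,\mathbb E|\nabla F|^2\qquad\forall a\in\mathbb R .$$

*Proof.* The statement is invariant under rotations and under rescaling of $g$. So write $x=(t,\xi)$ with $\xi\in\mathbb R^{p-1}$. If $p=1$, the terms involving $\xi$ are absent.

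Fix $t$. Let $\xi\mapsto\xi+w(\xi)$ be the increasing triangular (Knothe) map from the conditional law of $\xi$ at level $t$ to the one at level $b$. It is $C^1$, because all partial marginals are positive and $C^1$. Its Jacobian matrix is triangular with positive diagonal, so $\log\det(I+\nabla w)\le\operatorname{div}w$. The change of variables formula gives
$$V(b,\xi+w)-V(t,\xi)=\log\frac{m(t)}{m(b)}+\log\det(I+\nabla w)\le1+\operatorname{div}w .$$
Put $d=(b-t,w)$. By strong convexity, the left side is at least $d\cdot\nabla V(t,\xi)+|d|^2/2$. Hence
$$(b-t)\,\partial_tV\le1+\operatorname{div}w-w\cdot\nabla_\xi V-|d|^2/2 .$$
Multiply by $F^2e^{-V}$ and integrate by parts in $\xi$. Since $m_F'(t)=\int(2F\partial_tF-F^2\partial_tV)e^{-V}d\xi$, we obtain
$$\begin{aligned}(t-b)\,m_F'(t)&\le m_F(t)+\int\big(-2F\,d\cdot\nabla F-\tfrac12|d|^2F^2\big)e^{-V}d\xi\\&\le m_F(t)+2\int|\nabla F|^2e^{-V}d\xi .\end{aligned}$$
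Now integrate over the interval between $a$ and $b$. The left side gives $|b-a|\,m_F(a)$ minus the integral of $m_F$ over that interval. As $\int_{\mathbb R} m_F=\mathbb EF^2$, the claim follows. ⋄

**Lemma 4** *Let $t$ have a positive log-concave density $m$, and let $0<\varepsilon\le\ell\le3\mathbb E|t|$. Suppose that $\omega\ge0$ satisfies $\int\omega\le Q$, and that $|b-a|\,\omega(a)\le3Q$ for all $a$ whenever $m(b)\ge e^{-1}\sup m$. Then*
$$\int\sigma\big(\sqrt{a^2+\varepsilon^2}\big)\,\omega(a)\,da\le CQ\,\sigma(\ell)\log(1+\ell/\varepsilon).$$
*The hypotheses hold in particular for $\omega=m$ and $Q=1$.*

*Proof.* Let $t_0$ be a mode of $m$. The set $\{m\ge m(t_0)/e\}$ is an interval, of length $D\le e/m(t_0)$. Let $b$ be its endpoint of larger modulus, so that $|t_0|\le|b|$ and $D\le2|b|$. Log-concavity gives $m(a)\le m(t_0)e^{1-|a-t_0|/D}$. Hence
$$\mathbb E|t|\le|t_0|+2e^2D\le31|b|,$$
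and $|b|\ge\ell/93$. It follows that $\omega(a)\le600Q/\ell$ for $|a|\le\ell/200$.

By (6), $\sigma(\sqrt{a^2+\varepsilon^2})\le\sigma(\ell)\big(1+\ell/\sqrt{a^2+\varepsilon^2}\big)$. Splitting the integral at $|a|=\ell/200$ bounds it by
$$Q\sigma(\ell)\Big(201+600\int_{-\ell}^{\ell}\frac{da}{\sqrt{a^2+\varepsilon^2}}\Big),$$
which proves the inequality. For the last claim, $m\ge m(a)/e$ between $a$ and any admissible $b$, so $|b-a|\,m(a)\le e$. ⋄

### 3.2. Proof of Theorem 2

A linear change of variables makes $2A^TA=I$ and leaves both sides unchanged. Put
$$\varepsilon_i=\frac{\ell_i}{1+\sum_j\phi(\ell_j)},\qquad L_0=\log\Big(2+\sum_j\phi(\ell_j)\Big)=\log(1+\ell_i/\varepsilon_i). \tag{17}$$
Convexity gives $\Delta\le1$ in (8). Both the variance and the form (9) are infima of integrals of squares. So (8) yields $\tau_\times\le e^2\tau^\varepsilon$, where $\tau^\varepsilon$ is the relaxation time of the smoothed model.

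We now work under $\pi^\varepsilon=e^{-V}dx$. Here $\nabla^2V\succeq I$ is bounded, and $\mathbb E|t_i|\ge\ell_i/e$ by (8). By (7),
$$B(x)\preceq2\sum_i\sigma(u_i)g_ig_i^T .$$
Take $\psi\in C_c^\infty$, and apply Lemmas 3 and 4 to each $F_i=g_i\cdot\nabla\psi$, with $\omega=m_{F_i}$ and $Q=\mathbb E(F_i^2+|\nabla F_i|^2)$. This gives
$$\begin{aligned}\mathbb E\,\nabla\psi^TB\nabla\psi&\le CL_0\sum_i\sigma(\ell_i)\,\mathbb E\big(F_i^2+|\nabla F_i|^2\big)\\&=CL_0\,\mathbb E\big(\nabla\psi^TW\nabla\psi+\mathrm{tr}(\nabla^2\psi\,W\,\nabla^2\psi)\big)\\&\le CL_0\|W\|\,\mathbb E\big(|\nabla\psi|^2+\|\nabla^2\psi\|_F^2\big).\end{aligned}$$
Thus (11) holds with $K=CL_0\|W\|$, and Lemma 1(a) completes the proof. ⋄

### 3.3. Proof of Theorem 1

Here $\ell_i=\mathbb E|t_i|$, and $\varepsilon_i$ is given by (17). By (10), $L_0\le L$.

*Step 1: a lower bound on $\mathbb EH(s)^{-1}$.* Under $\mu^\varepsilon$, the mean of $s_i$ equals the mean of $\sigma(u_i)$. By Lemma 4 with $\omega=m$, it is at most $CL\sigma(\ell_i)$. Then (8) and the matrix convexity of inversion give
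$$2\Sigma\succeq\mathbb EH(s)^{-1}\succeq e^{-1}\big(\mathbb E_{\mu^\varepsilon}H(s)\big)^{-1}\succeq(CL)^{-1}\bar H^{-1}. \tag{18}$$
The first inequality is the law of total variance. In particular, by (R1), the vectors $a_i=\bar H^{-1/2}g_i$ satisfy $|a_i|^2\le CL\,\mathrm{Var}\,t_i\le CL\ell_i^2$.

*Step 2: an upper bound on $\mathbb EH(s)^{-1}$.* Fix $u\ge1$. By (R1), with probability at least $1-re^{-u}$ we have $|t_i|\le Cu\ell_i$ for all $i$. Condition on such an $x$. For $v>0$, (2) and the monotonicity of $\sigma$ give
$$\log\mathbb E[e^{-vs_i}|x]=\phi(t_i)-\phi\big(\sqrt{t_i^2+v}\big)\le-v\,\sigma\big(\sqrt{t_i^2+v}\big).$$
Take $v=\theta|a_i|^2$ with $\theta=k^2Lu^2$ and $k\ge1$. Then $\sqrt{t_i^2+v}\le C_1kLu\,\ell_i$ for a universal $C_1\ge1$. By (6), the rank-one matrices $X_i=s_ia_ia_i^T$ satisfy
$$\log\mathbb E[e^{-\theta X_i}|x]\preceq-\frac{\theta}{C_1kLu}\,\sigma(\ell_i)\,a_ia_i^T .$$

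Choose $k=2C_1$, so that the fraction equals $2u$, which is at most $\theta$. Add the constant matrix $X_0=\bar H^{-1/2}A^TA\bar H^{-1/2}$. Since $X_0+\sum_i\sigma(\ell_i)a_ia_i^T=I$, we get
$$\sum_{i\ge0}\log\mathbb E[e^{-\theta X_i}|x]\preceq-2uI .$$
Also $\sum_{i\ge0}X_i=\bar H^{-1/2}H(s)\bar H^{-1/2}$. Apply (R4) with $a=u/\theta$, and remove the conditioning:
$$\mathbb P\big(\lambda(\bar HH(s)^{-1})\ge k^2Lu\big)\le(p+r)e^{-u}.$$
Integrating this tail gives $\mathbb EH(s)^{-1}\preceq CL^2\bar H^{-1}$. Since $\mathcal E(v^Tx)=\frac12v^T\mathbb E[H(s)^{-1}]v$ for $v\in\mathbb R^p$, this bound and (18) prove (14).

*Step 3: proof of (15).* Since $A^TA\preceq H(s)$, the Cauchy–Schwarz inequality gives $(v^T\chi(s))^2\le\|y\|^2\,v^TH(s)^{-1}v$. Hence
$$\mathrm{Var}(v^Tx)=\mathcal E(v^Tx)+\mathrm{Var}(v^T\chi(s))\le(1+2\|y\|^2)\,\mathcal E(v^Tx).$$

*Step 4: reduction to an invertible operator.* We use stochastic localization [19], in the spirit of [20]. Change variables so that $\Sigma=I$; then $\|\bar H\|=\bar\Lambda/2$. Let $z_u$ be as in (R3), with noise independent of $(x,s)$. For $0<\eta<1$ and a small universal $c_0$, set
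$$\theta=\frac{c_0}{L^2+\log(1/\eta)},\qquad z=z_\theta .$$

We first show that observing $z$ rarely shrinks an edge height. The positive martingale $N_u=\mathbb E[\,|t_i|\,|z_u]$ starts at $\ell_i$. The conditional laws of $x$ are log-concave, so by (R1),
$$|\mathrm{Cov}(|t_i|,x\,|z_u)|^2\le\|\Sigma_u\|\,\mathbb E[t_i^2|z_u]\le C\|\Sigma_u\|N_u^2 .$$
Stop the process when $\|\Sigma_u\|$ reaches $2$. By Itô's formula, $\log(N_u/\ell_i)$ is then a martingale with quadratic variation at most $Cu$, minus half of that variation. The exponential martingale inequality shows that it lies below $-\log2$ at time $\theta$ with probability at most $e^{-c/\theta}$. Together with (R3), this shows that the event
$$\mathbb E[\,|t_i|\,|z]\ge\ell_i/2\qquad\text{for all }i \tag{19}$$
fails with probability at most $(r+1)e^{-c/\theta}\le\eta/2$.

Given $z$, the pair $(x,s)$ follows the multiplicative model for a problem (1) with the same $G$ and $\phi$, and with $A^TA$ replaced by $A^TA+\theta I/2$. On the event (19), apply Theorem 2 with the numbers $\ell_i/2$, noting that $\sigma(\ell_i/2)\le2\sigma(\ell_i)$. The conditional relaxation time is at most $K/2$, where
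$$K=CL(1+\bar\Lambda)/\theta\ge1 .$$

The Fisher information of $z$ about $x$ is $\theta I$. So Lemma 1(b) gives $\mathrm{Var}\,h\le2\,\mathbb E\,\mathrm{Var}(h|z)$. Consequently, for $0\le h\le M$,
$$\mathrm{Var}\,h\le K\,\mathbb E\,\mathrm{Var}(h|s,z)+\eta M^2\le K\mathcal E(h)+\eta M^2. \tag{20}$$

*Step 5: mixing.* Let $h_k$ be the density of $x^{(k)}$ relative to $\pi$, and let $v_k=\mathrm{Var}\,h_k$. Then $0\le h_k\le M$ and $v_0\le M$. Since $I-P^2\succeq I-P$, (20) gives
$$v_k-v_{k+1}\ge\mathcal E(h_k)\ge(v_k-\eta M^2)/K .$$
Hence $v_k\le\eta M^2+Me^{-k/K}$. The total variation distance is at most $\sqrt{v_k}/2$. Taking $\eta=\delta^2/M^2$ and $k=\lceil K\log(M/\delta^2)\rceil$ proves (16).

In particular, $T_\times\le CL^3(1+\bar\Lambda)$. By (14) and $\Lambda_\times\ge1$, this is at most $CL^5\Lambda_\times$. Lemma 2 gives the other half of (13). ⋄

## 4. MIXING TIME FOR THE ADDITIVE FORM

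Here the Fisher information is bounded, and the analysis is short. The upper bound is close to the Poincaré bound for the proximal sampler [6]. We record it for the comparison.

**Theorem 3** *Let the convex potential $\phi$ satisfy (3). Then $\Lambda_+=\lambda(2H_+\Sigma)$, and both $\tau_+$ and $T_+$ lie between $\Lambda_+/512$ and $C\log(2p)\,\Lambda_+$.*

*Proof.* The formula for $\Lambda_+$ follows from $\mathcal E(v^Tx)=v^T(2H_+)^{-1}v$. Lemma 1(b) with $B_0=2\kappa G^TG\preceq2H_+$ gives the upper bound on $\tau_+$. Contraction in $L^2(\pi)$ gives $T_+\le C\tau_+$. The lower bounds are $\tau_+\ge\Lambda_+$ and Lemma 2. ⋄

## 5. MULTIPLICATIVE VERSUS ADDITIVE SAMPLER

By Theorems 1 and 3, both mixing times compare the posterior covariance with an HQ matrix. The weights are $\sigma(\mathbb E|t_i|)$ in one case and $\kappa$ in the other. There is also an exact ordering, which follows from the conditioning principle of [12].

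**Theorem 4** *If $\phi$ satisfies both (2) and (3), then $\mathcal E_\times(h)\ge\mathcal E_+(h)$ for every $h\in L^2(\pi)$. In particular, $\tau_\times\le\tau_+$ and $\Lambda_\times\le\Lambda_+$ for all $A$, $G$, $y$.*

*Proof.* By (2), the density proportional to $e^{-\phi}$ is a mixture of centered Gaussians with a random variance $w=1/(2s^\times)$. By (3), it is the density of $s^++\sqrt{w_0}\,Z$, where $w_0=1/(2\kappa)$ and $Z$ is an independent standard normal variable. Comparing characteristic functions gives
$$\mathbb Ee^{-(w-w_0)\xi^2/2}=\mathbb Ee^{i\xi s^+}\qquad\forall\xi\in\mathbb R .$$
The right side is bounded, so $w\ge w_0$ almost surely. The identity then shows that $s^+$ can be generated from $s^\times$ as an $N(0,w-w_0)$ variable.

Couple the two auxiliary variables in this way for each $i$, and weight their law by $e^{-\|Ax-y\|^2-\kappa\|Gx-s^+\|^2}dx$. The resulting law of $(x,s^+,s^\times)$ has both HQ models as marginals. Under it, $x$ is independent of $s^\times$ given $s^+$. Hence
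$$\mathbb E\,\mathrm{Var}(h|s^\times)\ge\mathbb E\,\mathrm{Var}(h|s^\times,s^+)=\mathbb E\,\mathrm{Var}(h|s^+).\qquad\diamond$$

The comparison in [4] is based on the rate functions
$$\mathcal M_\times(t)=\frac{|t\sigma'(t)|}{\sigma(t)}=1-\frac{\phi''(t)}{2\sigma(t)},\qquad\mathcal M_+(t)=1-\frac{\phi''(t)}{2\kappa}.$$
For the samplers, the same functions give global rates.

**Proposition 1** *For either form, if $\mathcal M^*=\sup_{t\ne0}\mathcal M(t)<1$, then $\tau\le1/(1-\mathcal M^*)$ for all $A$, $G$, $y$.*

*Proof.* For a smooth potential, the Fisher information of $s_i$ is $\mathcal M/(1-\mathcal M)$ times $\phi''(t_i)$. So (11) holds with $K=\mathcal M^*/(1-\mathcal M^*)$, and Lemma 1(a) applies. This settles the additive form.

For the multiplicative form, (7) shows that the smoothed potentials have rate functions at most $\mathcal M^*$. Thus $\tau_\times\le e^{2\Delta}/(1-\mathcal M^*)$ by (8). Now let all $\varepsilon_i\to0$. ⋄

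For $\phi=\beta|t|^a$ with $1<a\le2$, the multiplicative spectral gap is therefore at least $a-1$ on every instance. For potentials of bounded slope, $\mathcal M^*=1$, and Theorems 1 and 2 are needed.

## 6. THE RATES IN SPECIFIC PROBLEMS

### 6.1. Image restoration

**Corollary 1** *Let $G$ be the identity, or the matrix of first-order differences on a four-neighbor grid. Let $\phi$ be convex and $\beta$-Lipschitz, and put $\gamma=\|A\|+\beta$. The following hold for all data $y$.*

*(i) Under (2), if $A^TA$ is invertible, then*
$$\tau_\times\le C\log(2+r)\big(1+\beta\gamma\|(A^TA)^{-1}\|\big).$$

*(ii) Under (3), $\tau_+\ge\Lambda_+\ge c\kappa/\gamma^2$.*

*(iii) Under (2) and (3), and with $A^TA$ possibly singular,*
$$T_\times\le CL^3(\gamma^2/\kappa)\,T_+ .$$

*Proof.* Condition on all pixels but one. The negative log-density of that pixel is a quadratic with leading coefficient at most $\|A\|^2$, plus a $4\beta$-Lipschitz function. At distance $d$ from its minimizer, it exceeds its minimum by at most $\|A\|^2d^2+8\beta d$. So the conditional density is at most $C\gamma$.

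The density of each $t_i$ is therefore at most $C\gamma$. This gives $\mathbb E|t_i|\ge c/\gamma$ and $\mathrm{Var}\,t_i\ge c/\gamma^2$, where we may take $c\le1$.

For (i), use Theorem 2 with $\ell_i=c/\gamma$. Then $\phi(\ell_i)\le1$, $\sigma(\ell_i)\le\beta/(2\ell_i)\le C\beta\gamma$, and $\|G\|^2\le8$.

For (ii), note that $\Lambda_+\ge2\kappa\,\mathrm{Var}\,t_i$.

For (iii), the Brascamp–Lieb inequality [21] gives $\mathrm{Cov}(Ax)\preceq I/2$, that is, $\lambda(2A^TA\Sigma)\le1$. Since $\bar H\preceq A^TA+C\beta\gamma\,G^TG$, part (ii) yields
$$1+\bar\Lambda\le2+C(\beta\gamma/\kappa)\Lambda_+\le C(\gamma^2/\kappa)\Lambda_+ .$$
Conclude by (16) and Lemma 2. ⋄

For the potential (4), bound (i) does not depend on $\kappa$, and it also covers the total variation limit $\beta|t|$. The additive sampler slows down at least linearly in $\kappa$ on every instance.

### 6.2. The Bayesian lasso

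Take $G=I$ and $\phi=\beta|t|$, with known noise variance and $\|y\|^2=O(q)$. By (13) and (15),
$$T_\times=O\big(q\log^5(p+q)\big)$$
for every design matrix and every $\beta$. The number of unknowns enters only through the logarithm.

The order $\|y\|^2$ in (15) cannot be improved. Take a scalar $y\ge4$ and
$$J(x)=(S/y-y)^2+|x_1|+|x_2|,\qquad S=x_1+x_2 .$$
Here $\min J=3y^2/4$, so (10) gives $\mathbb EJ\le7y^2/8$. Hence $\mathbb ES\ge cy^2$ and $\mathbb E|x_1|\le y^2$.

Given $S$, the density of $x_1$ is constant and maximal between $0$ and $S$, so it is at most $1/|S|$. Thus $\mathrm{Var}\,x_1\ge\mathbb ES^2/12\ge cy^4$.

On the other hand, (2) gives $\mathbb E[(2s)^{-1}|t]=e^{|t|}\int_{|t|}^\infty ue^{-u}du=1+|t|$. Therefore $\mathcal E(x_1)\le\mathbb E(2s_1)^{-1}\le1+y^2$, and $\Lambda_\times\ge cy^2$.

## 7. CONCLUDING REMARKS

For convex potentials with the corresponding mixture representation, linear statistics determine the warm-start mixing time of each HQ sampler up to logarithms. The advantage of the multiplicative form, found locally for minimization in [4], holds globally for the spectral gaps of the samplers.

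These results count iterations with exact Gaussian draws. An additive iteration can be cheaper, since its matrix is fixed. Theorem 1 bounds mixing times and not the spectral gap, and a colder start costs the factors $\log M$ shown in (16). We have not optimized the powers of $L$, and we do not know whether the logarithm in Corollary 1(i) is necessary.
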